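\documentclass[letterpaper]{article}
\usepackage{natbib}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\KL}{\mathit{KL}}
\renewcommand{\vec}[1]{\mathbf{#1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{The Cost of Probable Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\maketitle

\begin{abstract}
How much must be paid to the players of a cooperative game so that a random coalition is unlikely to object? In a superadditive game with $n$ players, satisfying every coalition can cost about $\sqrt n$ times the value of the grand coalition. We show that if players join the random coalition independently, with arbitrary probabilities, the dependence on $n$ disappears: the probability of an objection can be brought down to $\eps$ with $(2+o(1))\ln(1/\eps)/\ln\ln(1/\eps)$ times that value. This bound is tight, including the constant $2$. It degrades by at most a constant factor under bounded dependence between players, and it can be attained in polynomial time from random samples.
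\end{abstract}

\section{Introduction}
A cooperative game specifies the revenue $v(S)$ that each coalition $S$ of a player set $N=\{1,\dots,n\}$ can earn on its own. A coalition objects to a payoff division if its members receive less than $v(S)$ in total. Often every division of $v(N)$ meets an objection, and an authority that wants to keep the players together has to add money of its own. The sum may be large. Even in superadditive games, where merging never hurts, the total payment needed can be about $\sqrt n\cdot v(N)$~\citep{bachrach2009}.

\citet{balcan2015} proposed a weaker goal. A coalition is drawn from a distribution $\cD$, and the payoff division should satisfy it with probability at least $1-\eps$. They showed that this goal requires little \emph{information}: polynomially many samples suffice, and the total payment is at most the one needed for full stability.

We ask whether it also requires less \emph{money}. Consider an agency that wants to retain its consultants. When an outside opportunity appears, the consultants who hear of it may take it up as a group. The agency is prepared to be outbid on one opportunity in a thousand. Must its payroll, measured against the value of the whole firm, still grow with the number of consultants?

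For an arbitrary $\cD$ it must. In the worst-case game of \citet{bachrach2009}, the players are the points of a projective plane, and a coalition has value $1$ if it contains a line and $0$ otherwise. If $\cD$ is uniform on the lines, then satisfying even half of them costs about $\sqrt n/2$. This distribution, however, coordinates the players very precisely. We consider the basic model in which each player $j$ joins the coalition independently, with her own probability $p_j$. Nothing is assumed about these probabilities, so coalitions may be large, and some players may be far more active than others.

\subsection{Our Contribution}
Write $\Lambda(\eps)=\ln(1/\eps)/\ln\ln(1/\eps)$. Our main result is that, over all superadditive games and all product distributions, the worst-case total payment needed for $\eps$-probable stability is
$$(2+o(1))\,\Lambda(\eps)\cdot v(N)\qquad\text{as }\eps\to0,$$
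with no dependence on the number of players.

Section~\ref{sec:upper} proves the upper bound (Theorem~\ref{thm:upper}) in a more general form. It holds for every non-negative game if $v(N)$ is replaced by the value of the best coalition structure. It also holds, with $2\beta$ in place of $2$, if the other players' decisions can change a player's probability of joining by a factor of at most $\beta$. Section~\ref{sec:lower} gives the matching lower bound (Theorem~\ref{thm:lower}).

In Section~\ref{sec:samples} the game and the distribution are unknown. We show that on $m$ samples from a product distribution, the linear program of \citet{balcan2015} pays $(2+o(1))\frac{\ln m}{\ln\ln m}v(N)$ in the worst case. For polynomial $m$ this is exponentially less than the guarantee of $\sqrt n\cdot v(N)$ that follows from earlier work. A variant that may ignore a few samples attains the optimal bound above. Finally, Section~\ref{sec:general} treats arbitrary distributions: for fixed $\eps$, the worst-case payment under distributions of total correlation at most $I$ is $\Theta(I/\log I)\cdot v(N)$.

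\subsection{Related Work}
The sample complexity of probable stability was studied further by \citet{balkanski2017} and \citet{jha2020}, and \citet{yan2021} treat the least core. These papers assume that a stable outcome exists, or take the optimum over all coalitions as their benchmark. \citet{fioravanti2023} ask when probably stable partitions exist in hedonic games, where there are no payments. We know of no earlier bound for general superadditive games in which the allowed failure probability reduces the subsidy below order $\sqrt n$.

Known improvements on the $\sqrt n$ bound restrict the game; see \citet{bachrach2018}. The factor is at most $2$ for anonymous games~\citep{bachrach2009}. For games on interaction graphs it is bounded in terms of treewidth~\citep{meir2013} or thicket number~\citep{bousquet2015}. It is the integrality gap of a set packing program, and is therefore at most $k-1+1/k$ when all value is generated by coalitions of size at most $k$~\citep{furedi1993,chan2012}. We restrict the distribution instead.

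The closest combinatorial results concern intersecting families, which are the families of winning coalitions of superadditive $\{0,1\}$-valued games. \citet{dinur2009} show that such families are nearly contained in juntas, and \citet{ellis2020} bound the size of symmetric ones. \citet{kupavskii2024} and \citet{keller2023} show that regular intersecting families with sets of density $p$ have measure $\exp(-\Omega(1/p))$. This is the analogue of an $O(\log(1/\eps))$ bound in the case of one non-zero value and identical players, where the task is to find two disjoint sets. General games require packing arbitrarily many coalitions, with values and participation probabilities on arbitrarily many scales.

Our proof borrows several ideas. Replacing a probabilistic constraint by conditional averages is standard in chance-constrained optimization~\citep{nemirovski2006}. Coupling one coordinate at a time and charging discrepancies to relative entropy is due to \citet{marton1986}. Fitting most of a set inside a random set is the theme of \citet{alweiss2021}. Rounding a packing by sampling and then coloring a conflict graph was used by \citet{brubach2018}.

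\section{Preliminaries}
\subsection{Cooperative Games}
A \emph{game} is a function $v:2^N\to\R_+$ with $v(\emptyset)=0$. We write $\OPT$ for the maximum of $\sum_t v(S_t)$ over all collections of pairwise disjoint coalitions. The game is \emph{superadditive} if $v(S\cup T)\ge v(S)+v(T)$ for disjoint $S,T$; in that case $\OPT=v(N)$.

A \emph{payoff division} is a vector $\vec x\in\R_+^n$, and $x(S)=\sum_{j\in S}x_j$. A coalition $S$ \emph{blocks} $\vec x$ if $x(S)<v(S)$. Following \citet{balcan2015}, we call $\vec x$ \emph{$\eps$-probably stable} under $\cD$ if $S\sim\cD$ blocks it with probability at most $\eps$. The quantity we study is the budget
$$B_\eps(v,\cD)=\min\{x(N)\mid \vec x\text{ is $\eps$-probably stable under }\cD\}.$$
Insisting on individual rationality would not affect our asymptotic bounds on $B_\eps$, since adding $v(\{j\})$ to every $x_j$ costs at most $\OPT$.

\subsection{Distributions over Coalitions}
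For $\beta\ge1$, we say that $\cD$ is \emph{$\beta$-regular} if there are $p_1,\dots,p_n\in[0,1]$ such that
\begin{equation}\label{eq:regular}
p_j/\beta\le\Pr[j\in S\mid \mathcal E]\le p_j
\end{equation}
for every $j$ and every event $\mathcal E$ of positive probability that is determined by $S\setminus\{j\}$. The $1$-regular distributions are exactly the product distributions. Another example is the peer-effects model
$$\cD(S)\propto\exp\Big(\sum_{j\in S}h_j+\sum_{\{j,l\}\subseteq S}J_{jl}\Big),$$
which is $\beta$-regular whenever $\sum_l|J_{jl}|\le\ln\beta$ for all $j$.

We number the players so that $p_1\ge\dots\ge p_n$, and put $P_j=p_1+\dots+p_j$. The parameter $\beta$ is fixed throughout. Terms written $o(1)$ or $O(\cdot)$ may depend on $\beta$, but never on $n$, $v$ or the particular distribution. We write $[j]=\{1,\dots,j\}$ and $a_+=\max\{a,0\}$.

\subsection{Relative Entropy}
Let $\KL(\nu\|\mu)=\sum_S\nu(S)\ln(\nu(S)/\mu(S))$, and let $d(a\|c)$ be the relative entropy between coins of biases $a$ and $c$. We use the chain rule, joint convexity, and the data processing inequality, as well as the following estimates:
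\begin{align}
d(a\|c)&\ge (a-\tau c)_+\ln\tau\qquad(\tau>1),\label{eq:e1}\\
d(a\|c)&\ge c/2-a,\label{eq:e2}\\
d(a\|c)&\ge \frac{(a-c)^2}{2\max\{a,c\}}.\label{eq:e3}
\end{align}
To verify them, put $\phi_c(a)=a\ln(a/c)-a+c$. This function is convex and non-negative, and $d(a\|c)=\phi_c(a)+\phi_{1-c}(1-a)\ge\phi_c(a)$. Its tangents at $\tau c$ and at $c/e$ give \eqref{eq:e1} and \eqref{eq:e2}. Taylor's theorem at $c$, with $\phi_c''(a)=1/a$, gives \eqref{eq:e3}.

\section{Probable Stability on a Bounded Budget}\label{sec:upper}
Fix a game $v$ and a $\beta$-regular distribution $\cD$. The $\eps$-probably stable payoff divisions need not form a convex set, so we first pass to a linear program. We then bound its value by rounding any dual solution to a collection of disjoint coalitions.

\subsection{Paying Families of Coalitions on Average}
Let $\eta\in(0,1)$ and $L=\ln(1/\eta)$. A family $\cA$ of coalitions is \emph{heavy} if some player $i$ with $p_i>0$, called its \emph{anchor}, belongs to every member of $\cA$ and satisfies
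$$\Pr[S\in\cA\mid i\in S]\ge\eta.$$
For a heavy family, let $w(\cA)=\min_{S\in\cA}v(S)$ and $q_j(\cA)=\Pr[j\in S\mid S\in\cA]$. The following program asks that each heavy family be paid at least $w(\cA)$ on average.
\begin{align}
\text{min } & x(N) & \label{lp:heavy}\\
\text{s.t. } & \sum_{j}q_j(\cA)\,x_j\ge w(\cA) & \text{for all heavy }\cA\notag\\
& \vec x\ge 0\notag
\end{align}
It is feasible, because $q_i(\cA)=1$ at the anchor.

\begin{lemma}\label{lem:primal}
Let $\eta=\eps/\ln^4(1/\eps)$. If $\vec x$ is feasible for \eqref{lp:heavy}, then $B_\eps(v,\cD)\le(1+o(1))\,x(N)$ as $\eps\to0$.
\end{lemma}
\begin{proof}
Put $\ell=\ln(1/\eps)$. Let $k$ be the first index with $P_k\ge\beta\ln(2/\eps)$, or $k=n$ if there is none. Then $P_k=O(\ell)$. The probability that $S$ is non-empty and misses $[k]$ is at most $\eps/2$: it is zero if $k=n$, and otherwise it is at most $\prod_{j\le k}(1-p_j/\beta)\le e^{-P_k/\beta}$.

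Define $y_i=x_i+\sum_{j>i}p_jx_j$ for $i\le k$, and $y_i=0$ for $i>k$. Since $p_j\le p_i$ for $j>i$, we have $y(N)\le(1+P_k)x(N)$. Hence
$$\vec x'=(1+1/\ell)\,\vec x+\eta\,\vec y$$
has total $(1+o(1))x(N)$. We show that it is $\eps$-probably stable.

Fix $i\le k$ with $p_i>0$, and let $\cF_i$ consist of the coalitions that block $\vec x'$ and whose first member is $i$. All of them have value greater than $\eta y_i$. Call a subfamily $\cA\subseteq\cF_i$ \emph{light} if $\Pr[S\in\cA\mid i\in S]<\eta$. A subfamily that is not light is heavy, with $q_j(\cA)=0$ for $j<i$ and, by \eqref{eq:regular}, $q_j(\cA)\le p_j/\eta$ for $j>i$. Its constraint in \eqref{lp:heavy} then gives $w(\cA)\le y_i/\eta$. Thus the members of $\cF_i$ with value above $y_i/\eta$ form a light family.

The other members have values in $(\eta y_i,y_i/\eta]$. This range is covered by $O(\ell^2)$ intervals of the form $(b,(1+1/\ell)b]$. If $S\in\cF_i$ has its value in such an interval, then
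$$(1+1/\ell)\,x(S)\le x'(S)<v(S)\le(1+1/\ell)\,b,$$
so $x(S)<b<v(S)$. The members with values in one interval therefore form a light family too, as otherwise its constraint would be violated.

It follows that $\Pr[S\in\cF_i]\le O(\ell^2)\,\eta\, p_i$. The sum over $i\le k$ is $O(\ell^3\eta)=O(\eps/\ell)$, which is at most $\eps/2$ for small $\eps$.
\end{proof}

\subsection{Coalitions in a Heavy Family}
Conditioning on a heavy family costs at most $L$ in relative entropy. This limits how much it can change the players' behavior.

\begin{lemma}\label{lem:entropy}
Let $\cA$ be heavy with anchor $i$, and let $S$ have the law $\nu=\cD(\cdot\mid\cA)$. Write $q_j=q_j(\cA)$, and let $a_j$ be the conditional probability under $\nu$ that $j\in S$ given $S\cap[j-1]$. Then:
\begin{enumerate}[(a)]
\item $\sum_{j\ne i}\E(a_j-\tau p_j)_+\le L/\ln\tau$ for every $\tau>1$;
\item $q_1+\dots+q_j\ge P_j/(2\beta)-L$ for every $j$;
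\item $\sum_j\E(a_j-\beta'q_j)_+\le 2L/\gamma^2$, where $\gamma\in(0,1)$ and $\beta'=\beta\frac{1+\gamma}{1-\gamma}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\mu=\cD(\cdot\mid i\in S)$, and let $c_j$ be the function of $S\cap[j-1]$ defined like $a_j$, with $\mu$ in place of $\nu$. By \eqref{eq:regular}, $p_j/\beta\le c_j\le p_j$ for $j\ne i$, while $a_i=c_i=q_i=1$. Put $D_j=\E\,d(a_j\|c_j)$. The chain rule gives
$$\sum_jD_j=\KL(\nu\|\mu)=\ln\frac1{\mu(\cA)}\le L.$$
Part (a) follows from \eqref{eq:e1}. Part (b) follows from \eqref{eq:e2}, which gives $q_l=\E a_l\ge p_l/(2\beta)-D_l$ for every $l$.

For (c), we show that the $j$-th term is at most $2D_j/\gamma^2$. The term $j=i$ is zero, so let $j\neq i$. If $q_j\ge(1-\gamma)p_j/\beta$, then $\beta'q_j\ge(1+\gamma)c_j$, and by \eqref{eq:e1} the term is at most $D_j/\ln(1+\gamma)\le2D_j/\gamma$. Otherwise $q_j<(1-\gamma)\E c_j$. Joint convexity and \eqref{eq:e3} then give $D_j\ge d(q_j\|\E c_j)\ge\gamma^2q_j/2$, and the term is at most $\E a_j=q_j$.
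\end{proof}

\subsection{Disjoint Pools and Conflict Graphs}
We need two more tools. The first says that disjoint sparse random sets are nearly independent, even as far as rare events are concerned. It is a two-function hypercontractive inequality, and the induction in its proof is standard~\citep{odonnell2014}.

\begin{lemma}\label{lem:pools}
Let $0<\theta_0\le1/10$ and $\rho=5\theta_0$. Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent pairs of random bits. Suppose that in each pair the two bits are either independent, or have the same mean in $(0,\theta_0]$ and are never both $1$. Then for all $F,G:\{0,1\}^n\to[0,1]$,
$$\E[F(X)G(Y)]\le\big(\E F(X)\cdot\E G(Y)\big)^{1-\rho}.$$
\end{lemma}
\begin{proof}
Write $\|F\|=(\E F^{1/(1-\rho)})^{1-\rho}$, which is at most $(\E F)^{1-\rho}$ when $0\le F\le1$. We prove that $\E[FG]\le\|F\|\,\|G\|$ for all non-negative $F,G$.

It suffices to treat $n=1$. Indeed, for larger $n$ we condition on the last pair and apply induction to get the bound $\E\big[\|F(\cdot,X_n)\|\,\|G(\cdot,Y_n)\|\big]$, to which the case $n=1$ applies.

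For one pair of independent bits the claim follows from $\E F\le\|F\|$. So let the bits be mutually exclusive with mean $\theta\le\theta_0$, and normalize $\E F=\E G=1$. Put $a=\theta F(1)$ and $b=\theta G(1)$, both in $[0,1]$. We have $F(1)-F(0)=\frac{a-\theta}{\theta(1-\theta)}$, and likewise for $G$. The covariance of the bits is $-\theta^2$, so
$$\E[FG]=1+\frac{(a-\theta)(\theta-b)}{(1-\theta)^2}.$$
Jensen's inequality under the density $F$ gives $\ln\|F\|\ge\rho\,\E[F\ln F]=\rho\,d(a\|\theta)$. Hence $\|F\|\,\|G\|\ge1+\rho D$, where $D=d(a\|\theta)+d(b\|\theta)$. Since $4\theta/(1-\theta)^2\le\rho$, it remains to show that $(a-\theta)(\theta-b)\le4\theta D$.

This is trivial unless the left side is positive, so by symmetry assume that $y=a-\theta>0$ and $y'=\theta-b\in(0,\theta]$. If $y\le\theta$, then \eqref{eq:e3} gives $4\theta D\ge y^2+y'^2\ge yy'$. If $y>\theta$, it gives $D\ge y/4$, so $4\theta D\ge\theta y\ge yy'$.
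\end{proof}

The second tool is a weighted form of greedy coloring. Its left side is linear, which will let us take expectations.

\begin{lemma}\label{lem:color}
Consider a graph with vertex weights $w_t\ge0$ in which every independent set weighs at most $\alpha$. For every positive integer $K$,
$$K\sum_tw_t-\sum_{\text{edges }\{t,u\}}\min\{w_t,w_u\}\le\alpha\,\frac{K(K+1)}2.$$
\end{lemma}
\begin{proof}
Scan the vertices by non-increasing weight. Let $b_t$ be the number of earlier neighbors of $t$, and give $t$ the least color $\chi_t\in\{0,1,\dots\}$ that none of them has. Then $\chi_t\le b_t$, and the left side equals $\sum_tw_t(K-b_t)\le\sum_tw_t(K-\chi_t)_+$. Each color class weighs at most $\alpha$.
\end{proof}

\subsection{Rounding the Dual}
A dual solution of \eqref{lp:heavy} is a fractional packing of heavy families. We will select some of these families and draw a coalition from each. Independent draws would not work, since large coalitions would almost surely overlap. Instead we deal players into disjoint random pools, and let each coalition recruit from its own pool whenever its distribution allows. Only about $L/\ln L$ of its members will come from outside the pool, and every overlap involves such a member.

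\begin{lemma}\label{lem:dual}
The value of \eqref{lp:heavy} is at most $(2\beta+o(1))\frac{L}{\ln L}\OPT$ as $L\to\infty$.
\end{lemma}
\begin{proof}
By duality it suffices to bound $V=\sum_\cA z_\cA w(\cA)$, where the weights $z_\cA\ge0$ on heavy families satisfy
\begin{equation}\label{eq:load}
\sum_\cA z_\cA\,q_j(\cA)\le1\qquad\text{for all }j.
\end{equation}
Assume that $L$ is large, and set
$$M=\frac L{\ln^2L},\qquad\kappa=\frac1{\ln^2L},\qquad C=2\beta(1+\ln^2L),\qquad\tau=\frac{\kappa M}C.$$
Note that $\ln\tau=(1-o(1))\ln L$.

\medskip\noindent\emph{Step 1: ordering the families.}
Write $Q_j(\cA)=q_1(\cA)+\dots+q_j(\cA)$. Let $s(\cA)$ be the first index $s$ with $Q_s(\cA)\ge M$, or $n$ if there is none. In both cases $Q_{s(\cA)}(\cA)\le M+1$. If $j>s(\cA)$, then $Q_j(\cA)\ge M$, and Lemma~\ref{lem:entropy}(b) gives
$$jp_j\le P_j\le2\beta\,(Q_j(\cA)+L)\le C\,Q_j(\cA).$$
Summing \eqref{eq:load} over the first $j$ players gives $\sum_\cA z_\cA Q_j(\cA)\le j$. Therefore
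\begin{equation}\label{eq:rank}
p_j\sum_{\cA:\,s(\cA)<j}z_\cA\le C.
\end{equation}

\medskip\noindent\emph{Step 2: selecting families.}
List the families by non-decreasing $s(\cA)$, and assign them consecutive half-open intervals of lengths $z_\cA$, starting at $0$. For each integer $t\ge1$ such that $[tM,(t+1)M)$ meets these intervals, choose a uniform point of $[tM,(t+1)M)$, independently for different $t$. Let $\cA_t$ be the family whose interval contains the point, and put $w_t=w(\cA_t)$ and $q_{tj}=q_j(\cA_t)$. If the point lies beyond the last interval, then $t$ is \emph{idle}: we put $w_t=q_{tj}=0$, and its coalition below is empty.

We have ignored only $[0,M)$, and $w(\cA)\le\OPT$ for all $\cA$. Together with \eqref{eq:load}, this gives
\begin{equation}\label{eq:select}
\E\sum_tw_t\ge\frac VM-\OPT,\qquad\qquad\sum_t\E\,q_{tj}\le\frac1M\quad\text{for all }j.
\end{equation}
The families up to and including $\cA_t$ have total length at least $tM$. So by \eqref{eq:rank},
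\begin{equation}\label{eq:tail}
j>s(\cA_t)\quad\Longrightarrow\quad p_j\le\frac C{tM}.
\end{equation}
In Steps 3 and 4 we condition on all the selected families.

\medskip\noindent\emph{Step 3: drawing the coalitions.}
Let $\theta_{tj}=\tau p_j$ if $p_j\le C/(tM)$, and $\theta_{tj}=0$ otherwise. Then $\theta_{tj}\le\kappa/t$. If $p_j>0$, at most $C/(Mp_j)$ indices $t$ have $\theta_{tj}>0$, so $\sum_t\theta_{tj}\le\kappa<1$. We may thus form disjoint pools $W_1,W_2,\dots$ by placing each player $j$ in $W_t$ with probability $\theta_{tj}$, and in no pool with the remaining probability, independently of the other players.

For each non-idle $t$ we build a coalition $S_t$ by scanning $j=1,\dots,n$. Let $a_{tj}$ be the probability under $\cD(\cdot\mid\cA_t)$ that $j$ is present, given the part $S_t\cap[j-1]$ built so far, and let $f_{tj}=(a_{tj}-\theta_{tj})_+$. Using fresh private randomness, add $j$ to $S_t$ with probability
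$$\min\{1,a_{tj}/\theta_{tj}\}\ \text{ if }j\in W_t,\qquad\qquad f_{tj}/(1-\theta_{tj})\ \text{ if }j\notin W_t.$$
Given the history before $j$, the overall probability of adding $j$ is $\min\{\theta_{tj},a_{tj}\}+f_{tj}=a_{tj}$. Thus $S_t$ has the law $\cD(\cdot\mid\cA_t)$, and in particular $v(S_t)\ge w_t$.

Let $R_t=S_t\setminus W_t$ and $r_{tj}=\Pr[j\in R_t]=\E f_{tj}\le q_{tj}$. In the sum $\sum_jr_{tj}$, the players $j\le s(\cA_t)$ contribute at most $M+1$, and the anchor at most $1$. All other players have $\theta_{tj}=\tau p_j$ by \eqref{eq:tail}, so Lemma~\ref{lem:entropy}(a) gives
\begin{equation}\label{eq:outside}
\sum_jr_{tj}\le r^*:=M+2+\frac L{\ln\tau}=(1+o(1))\frac L{\ln L}.
\end{equation}

\medskip\noindent\emph{Step 4: counting overlaps.}
Fix non-idle $t\ne u$. Given the history before $j$, the event that $j\notin W_t$ and $j\in S_u$ has probability at most $a_{uj}$. On this event, $j$ joins $R_t$ with probability $f_{tj}/(1-\theta_{tj})$. Hence
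\begin{equation}\label{eq:overlap}
\E|R_t\cap S_u|\le\frac1{1-\kappa}\sum_j\E[f_{tj}\,a_{uj}].
\end{equation}
The indicator vectors of $W_t$ and $W_u$ satisfy the hypothesis of Lemma~\ref{lem:pools} with $\theta_0=\kappa/u$, because for each $j$ the numbers $\theta_{tj},\theta_{uj}$ are equal or one of them is zero. So we may take $\rho=5\kappa/u\le1/4$. After averaging out the private randomness, the lemma applies to any $[0,1]$-valued function of $S_t$ and any such function of $S_u$.

Let $\beta'$ be as in Lemma~\ref{lem:entropy}(c) with $\gamma=1/\ln L$. Put $g_j=(a_{uj}-\beta'q_{uj})_+$ and $\bar g_j=\E g_j$. Then $\bar g_j\le q_{uj}$ and $\sum_j\bar g_j\le2L\ln^2L$. We split the players according to the threshold $\sigma=(Lu)^{-12}$.

If $r_{tj}\bar g_j\ge\sigma$, then also $r_{tj}q_{uj}\ge\sigma$, and Lemma~\ref{lem:pools} gives
$$\E[f_{tj}a_{uj}]\le(r_{tj}q_{uj})^{1-\rho}\le\sigma^{-\rho}\,r_{tj}q_{uj}\le e^{60/\ln L}\,r_{tj}q_{uj}.$$
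The last inequality uses $\ln(Lu)\le u\ln L$.

If $r_{tj}\bar g_j<\sigma$, we use $a_{uj}\le\beta'q_{uj}+g_j$ and apply the lemma to $f_{tj}$ and $g_j$:
$$\E[f_{tj}a_{uj}]\le\beta'r_{tj}q_{uj}+(r_{tj}\bar g_j)^{3/4}\le\beta'r_{tj}q_{uj}+\sigma^{1/4}\sqrt{r_{tj}\bar g_j}.$$
By Cauchy--Schwarz, $\sum_j\sqrt{r_{tj}\bar g_j}\le(2r^*L\ln^2L)^{1/2}\le L^2$. With $\beta''=\max\{\beta',e^{60/\ln L}\}=\beta+o(1)$, inequality \eqref{eq:overlap} becomes
$$\E|R_t\cap S_u|\le\frac1{1-\kappa}\Big(\beta''\sum_jr_{tj}q_{uj}+\frac1{Lu^3}\Big).$$

\medskip\noindent\emph{Step 5: extracting disjoint coalitions.}
The numbers $r_{tj}$ depend only on $t$ and $\cA_t$, and the other families are selected independently of $\cA_t$. We sum the last bound over $u\ne t$ and average over those families. By \eqref{eq:select} and \eqref{eq:outside},
$$\E\Big[\sum_{u\ne t}|R_t\cap S_u|\ \Big|\ \cA_t\Big]\le\Delta:=\frac1{1-\kappa}\Big(\frac{\beta''r^*}M+\frac2L\Big)=(\beta+o(1))\ln L.$$

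Join $t$ and $u$ by an edge if $S_t\cap S_u\ne\emptyset$. Since $v(S_t)\ge w_t$, independent sets in this graph weigh at most $\OPT$. The pools are disjoint, so a common member of $S_t$ and $S_u$ lies in $R_t\cap S_u$ or in $R_u\cap S_t$. Consequently
$$\E\sum_{\text{edges }\{t,u\}}\min\{w_t,w_u\}\le\E\sum_tw_t\sum_{u\ne t}|R_t\cap S_u|\le\Delta\cdot\E\sum_tw_t.$$
Apply Lemma~\ref{lem:color} with $K=\lceil2\Delta\rceil$ and take expectations. As $K-\Delta\ge K/2$, we obtain $\E\sum_tw_t\le(K+1)\OPT$. By \eqref{eq:select},
\[V\le M(2\Delta+3)\,\OPT=(2\beta+o(1))\frac L{\ln L}\,\OPT.\qedhere\]
\end{proof}

The upper bound now follows.

\begin{theorem}\label{thm:upper}
For every game $v$ and every $\beta$-regular distribution $\cD$,
$$B_\eps(v,\cD)\le(2\beta+o(1))\,\Lambda(\eps)\cdot\OPT\qquad\text{as }\eps\to0,$$
uniformly in $n$, $v$ and $\cD$. In particular, $B_\eps(v,\cD)\le(2+o(1))\Lambda(\eps)\,v(N)$ if $v$ is superadditive and $\cD$ is a product distribution.
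\end{theorem}
\begin{proof}
Combine Lemmas~\ref{lem:primal} and~\ref{lem:dual}, noting that $\eta=\eps/\ln^4(1/\eps)$ gives $L=(1+o(1))\ln(1/\eps)$.
\end{proof}

Since $B_\eps$ is non-increasing in $\eps$, the ratio $B_\eps/\OPT$ is bounded independently of $n$ for \emph{every} $\eps>0$. The theorem can also be read as a statement about weighted set packing. From any weighted hypergraph one can delete edges of total product measure at most $\eps$ so that the fractional optimum of what remains is within a factor $(2+o(1))\Lambda(\eps)$ of the original integral optimum, however large the edges are.

\section{A Matching Lower Bound}\label{sec:lower}
Our example is a variant of grid quorum systems~\citep{cheung1992} and of the tribes construction in \citet{keller2023}, where a set must contain one block and meet all the others. We require it to meet only half of the others, which gains a factor of $2$.

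For integers $k\ge2$ and $h\ge1$, arrange $2h+1$ disjoint teams of $k$ players around a circle, so that $n=k(2h+1)$. In the \emph{team game}, a coalition has value $1$ if it contains a whole team and meets each of the next $h$ teams clockwise, and value $0$ otherwise. Of any two distinct teams, one is among the $h$ teams following the other. So any two winning coalitions intersect. The game is also monotone, and hence superadditive, with $v(N)=1$.

Let $\cD$ include each player independently with probability $1/k$. Let $\cM$ be the family of coalitions that consist of a whole team and exactly one player from each of the next $h$ teams. It has $(2h+1)k^h$ members. They all have size $k+h$, and are therefore equally likely. Since $(1-1/k)^k\ge1/4$,
\begin{equation}\label{eq:minimal}
\cD(\cM)\ge(2h+1)\,\eps_{k,h},\qquad\text{where }\ \eps_{k,h}=k^{-k}4^{-(2h+1)}.
\end{equation}
By symmetry, each player lies in a $(k+h)/n$ fraction of the members of $\cM$.

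\begin{lemma}\label{lem:teams}
In the team game, $B_\eps(v,\cD)\ge2hk/(k+h)$ whenever $\eps\le\eps_{k,h}$.
\end{lemma}
\begin{proof}
By \eqref{eq:minimal}, an $\eps$-probably stable $\vec x$ is blocked by at most a $1/(2h+1)$ fraction of $\cM$. Averaging $x(S)$ over $\cM$ gives $\frac{k+h}{k(2h+1)}\,x(N)\ge\frac{2h}{2h+1}$.
\end{proof}

\begin{theorem}\label{thm:lower}
As $\eps\to0$, the supremum of $B_\eps(v,\cD)/v(N)$ over all non-zero superadditive games and all product distributions is $(2+o(1))\Lambda(\eps)$.
\end{theorem}
\begin{proof}
The upper bound is Theorem~\ref{thm:upper}. For the lower bound take $h=\lceil k\sqrt{\ln k}\,\rceil$, so that $\ln(1/\eps_{k,h})=(1+o(1))k\ln k$. The largest $k$ with $\eps_{k,h}\ge\eps$ is $(1+o(1))\Lambda(\eps)$, and Lemma~\ref{lem:teams} gives $B_\eps\ge(2-o(1))k$.
\end{proof}

The same games determine the order of the worst case for each number of players.

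\begin{corollary}\label{cor:alln}
For all $n\ge1$ and $\eps\le1/16$, the worst-case ratio $B_\eps(v,\cD)/v(N)$ over $n$-player superadditive games and product distributions is $\Theta(\min\{\sqrt n,\Lambda(\eps)\})$.
\end{corollary}
\begin{proof}
A total payment of $\sqrt n\,v(N)$ can satisfy all coalitions~\citep[Theorem~3.5]{bachrach2009}. With Theorem~\ref{thm:upper}, this gives the upper bound.

For the lower bound, let $k\ge2$ be largest with $k(2k+1)\le n$ and $\eps_{k,k}\ge\eps$. Pad the team game with $h=k$ by dummy players who never join. Lemma~\ref{lem:teams} gives a ratio of at least $k=\Omega(\min\{\sqrt n,\Lambda(\eps)\})$. If there is no such $k$, the minimum is bounded, and the point mass on $N$ gives ratio $1$.
\end{proof}

\section{PAC Stabilization from Samples}\label{sec:samples}
Suppose now that $v$ and $\cD$ are unknown, and that we see $m$ independent coalitions $S_1,\dots,S_m\sim\cD$ together with their values.

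\subsection{Satisfying Every Sample}
The algorithm of \citet{balcan2015}, restricted to non-negative payoffs, minimizes $x(N)$ subject to $x(S_l)\ge v(S_l)$ for all $l\in[m]$. We can determine its worst-case payment asymptotically.

\begin{theorem}\label{thm:sampleLP}
As $m\to\infty$, on any game and any $\beta$-regular distribution, this algorithm pays at most $(2\beta+o(1))\frac{\ln m}{\ln\ln m}\OPT$ with probability $1-o(1)$. There are superadditive games and product distributions on which it pays at least $(2-o(1))\frac{\ln m}{\ln\ln m}v(N)$ with probability $1-o(1)$.
\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:upper} with $\eps=1/(m\ln m)$. The resulting payoff division satisfies all $m$ samples with probability at least $1-1/\ln m$, and in that case the algorithm pays no more than its total.

For the second claim, take the team game with $h=\lceil k\sqrt{\ln k}\,\rceil$, where $k$ is largest with $m\,\eps_{k,h}\ge n^3$ for $n=k(2h+1)$. Then $k=(1+o(1))\ln m/\ln\ln m$. By \eqref{eq:minimal}, the number of samples in $\cM$ is binomial with mean at least $3n^3$, so it is at least $n^3$ with probability $1-o(1)$. The first $n^3$ such samples are independent and uniform on $\cM$. By Hoeffding's inequality, except with probability $ne^{-2n}$, every player lies in at most a $(k+h+1)/n$ fraction of them. Averaging their constraints gives $x(N)\ge n/(k+h+1)=(2-o(1))k$.
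\end{proof}

These games have only polylogarithmically many players in $m$, and can be padded with dummies. So when $n\le m\le n^{O(1)}$, the worst-case payment is $\Theta(\log n/\log\log n)\cdot v(N)$.

\subsection{Satisfying Most Samples}
To remove the remaining dependence on $n$, the algorithm must be free to ignore some samples. We use a relative hinge loss, similar to the one in the analysis of \citet{balkanski2017}.

\begin{theorem}\label{thm:algorithm}
There is a polynomial-time algorithm that, given $\eps\le1/16$, $\delta\in(0,1)$ and
$$m=O\big((n+\ln(1/\delta))\,\eps^{-2}\ln^2(1/\eps)\big)$$
samples from a game $v$ and a $\beta$-regular distribution $\cD$, outputs with probability at least $1-\delta$ an $\eps$-probably stable payoff division of total at most $(2\beta+o(1))\Lambda(\eps)\,\OPT$. It does not need to know $\beta$, $\cD$ or $\OPT$.
\end{theorem}
\begin{proof}
Put $\gamma=1/\ln(1/\eps)$ and $\zeta=\gamma\eps/4$. The algorithm solves the following program and outputs $\vec x/(1-\gamma)$.
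\begin{align}
\text{min } & x(N) & \label{lp:hinge}\\
\text{s.t. } & x(S_l)\ge(1-\xi_l)\,v(S_l) & \text{for all }l\in[m]\notag\\
& \textstyle\sum_l\xi_l\le2\zeta m,\quad \vec x\ge0,\quad\xi\ge0\notag
\end{align}
The events ``$S$ blocks $\vec x$'' are homogeneous halfspaces in the vector $(\vec 1_S,v(S))\in\R^{n+1}$, so they form a class of VC dimension at most $n+1$. By uniform convergence~\citep[Theorem~6.8]{shalev2014}, $O((n+\ln(1/\delta))/\zeta^2)$ samples ensure that, with probability at least $1-\delta$, each such event has empirical frequency within $\zeta$ of its probability. Assume that this happens.

A cheapest $\zeta$-probably stable division is then blocked by at most $2\zeta m$ samples. It is feasible for \eqref{lp:hinge}, with $\xi_l=1$ on those samples and $\xi_l=0$ elsewhere. So the output costs at most $B_\zeta(v,\cD)/(1-\gamma)$. As $\Lambda(\zeta)=(1+o(1))\Lambda(\eps)$, Theorem~\ref{thm:upper} gives the stated total.

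A sample can block the output only if $\xi_l>\gamma$, and there are at most $2\zeta m/\gamma=\eps m/2$ such samples. The output is therefore blocked with probability at most $\eps/2+\zeta\le\eps$.
\end{proof}

\section{General Distributions}\label{sec:general}
Our bounds also quantify how much coordination between players is needed to make probable stability expensive. Let $\cD^\times$ be the product distribution with the same marginals as $\cD$. The \emph{total correlation} of $\cD$ is $\KL(\cD\|\cD^\times)$.

\begin{corollary}\label{cor:correlation}
Fix $\eps\in(0,1)$. As $I\to\infty$, the worst-case ratio $B_\eps(v,\cD)/v(N)$ over superadditive games and distributions of total correlation at most $I$ is $\Theta(I/\log I)$, with constants depending only on $\eps$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:upper} to $\cD^\times$ with failure probability $\eps'=e^{-(I+\ln2)/\eps}$. This gives a division of total at most $(2+o(1))\frac I{\eps\ln I}v(N)$. Suppose it is blocked with probability $b$ under $\cD$ and $b'\le\eps'$ under $\cD^\times$. By data processing, $I\ge d(b\|b')\ge b\ln(1/\eps')-\ln2$, so $b\le\eps$.

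For the lower bound, take the projective plane game of order $r$ from the introduction, with $\cD$ uniform on the lines. Here $n=r^2+r+1$ and each marginal is $(r+1)/n\le1/r$. Averaging over the lines gives $B_\eps\ge(1-\eps)r$. The total correlation is at most the sum of the marginal entropies, which is at most $(r+1)\ln(e(r+1))$. Let $r$ be the largest power of $2$ for which this is at most $I$.
\end{proof}

\section{Discussion}
Probable stability was introduced to save information, and under independent participation it also saves almost all of the worst-case subsidy. Several quantitative questions remain.

Our constant is sharp only for product distributions. For each fixed $\beta>1$ the right constant lies between $2$ and $2\beta$, and we do not know whether it depends on $\beta$. Moreover, the $o(1)$ term in Theorem~\ref{thm:upper} decays slowly. Good numerical bounds at moderate values such as $\eps=0.01$ would need a different analysis.

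The uniform distribution on coalitions of a fixed size is not $\beta$-regular, and its total correlation can grow with $n$. It would be interesting to know whether a bound independent of $n$ holds for it, and for negatively dependent distributions in general.

Finally, our lower bound uses a specially built game. For structured classes, such as threshold task games or coalitional skill games with few skills, one can ask how the cost of probable stability compares with the cost of full stability.

\end{document}
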